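# Sample-Size-Free Error Bounds for Piecewise-Linear Approximation of Gaussian Process Acquisition Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process acquisition function can be minimized globally by mixed-integer quadratic programming once the kernel is replaced by a piecewise-linear function. With $N$ observations and $M$ pieces, the known errors are $O(N^2/M^2)$ for the posterior mean and $O(N/M)$ for the standard deviation. We show that the optimal worst-case rates for this method are $N^{3/2}/M^2$ and $N/M^2$, over all choices of breakpoints and values. We then remove the dependence on $N$ by linearizing a convolution factor of the kernel. For the RBF kernel, a program with $O(M\log^d M)$ binary variables has standard deviation error $O(M^{-2})$ on every data set. Under the Gaussian process model its mean error is $\tilde O(M^{-2})$, simultaneously for all $N$ and under adaptive sampling. We also treat every Matérn kernel. For the RBF kernel, the number of binary variables that guarantees the usual regret rate at iteration $t$ falls from more than $t^3$ to $\tilde O(t^{1/4})$.

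## 1 INTRODUCTION

Bayesian optimization (BO) selects each expensive experiment by optimizing an acquisition function built from a Gaussian process (GP). Its standard regret guarantees assume that this non-convex inner problem is solved globally, which local solvers do not certify.

Xie et al. (2025) address this with PK-MIQP. They substitute an $M$-piece linear approximation of the kernel into the posterior formulas and obtain a mixed-integer quadratic program (MIQP). Their main result (Theorem 4.3 there) states that a uniform kernel error $\epsilon_M$ gives
$$|\mu-\tilde\mu|\le C_\mu N^2\epsilon_M,\qquad |\sigma-\tilde\sigma|\le C_\sigma N\epsilon_M^{1/2}.\tag{1}$$
Their regret bound then asks for $\epsilon_{M_t}=o(t^{-4})$. Since $\epsilon_M$ is at best of order $M^{-2}$, iteration $t$ needs more than $t^2$ pieces for each observation.

This paper determines how much of that growth is unavoidable. Our contributions are:

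1. We give an MIQP whose size and standard deviation error do not depend on the data. Under the GP model, neither does its mean error bound. With $P$ pieces in total, the errors are $\tilde O(P^{-2})$ for the RBF kernel and $\tilde O(P^{-\min\{2,\nu/d\}})$ for Matérn-$\nu$ kernels. The exponent is optimal for the mean when $\nu\le 2d$ or $d=1$.
2. For unmodified PK-MIQP, we improve the right-hand sides of (1) to $N^{3/2}\epsilon_M$ and $N\epsilon_M$. Under the GP model, the mean error is $\tilde O(N\epsilon_M)$ even with adaptive sampling.
3. We prove matching lower bounds for every piecewise-linear kernel. Substitution into the posterior formulas therefore cannot give bounds free of $N$.
4. We derive regret bounds for both formulations with far fewer pieces.

## 2 RELATED WORK

Schweidtmann et al. (2021) optimize trained GPs globally by nonlinear branch-and-bound. Tang et al. (2026) use piecewise-linear relaxations within spatial branch-and-bound for the exact posterior mean. They prove validity and convergence, and their node bounds contain one term per observation.

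The effect of kernel error on predictions was studied by Cortes et al. (2010). For uniform error $\epsilon$, Barnett et al. (2023, Eq. (10)) give a mean error of order $N^2\epsilon$, as in (1). The bounds of Mutný and Krause (2018) and Fiedler et al. (2021) also grow polynomially with $N$. Multiplicative control of the variance is known for low-rank approximations (Calandriello et al., 2019). We obtain it from entrywise error, without assuming that the approximate kernel is positive definite.

Our construction uses established tools: process convolutions (Higdon, 2002), Gaussian quasi-interpolation (Maz'ya and Schmidt, 1996), trapezoidal sums of Gaussians (Beylkin and Monzón, 2010), and inter-domain variables (Lázaro-Gredilla and Figueiras-Vidal, 2009). Kielstra and Lindsey (2024) combine a convolution factorization with quadrature over scales for fast regression. What we add is the piecewise-linear version, its posterior guarantees uniform in the data, and the count of pieces.

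## 3 BACKGROUND

### 3.1 Gaussian Processes

Let $\mathcal X=[0,1]^d$ and $K(x,x')=k(\|x-x'\|)$ with $k(0)=1$. Here $k$ is a Matérn kernel with smoothness $\nu>0$ or the RBF kernel ($\nu=\infty$), with fixed lengthscale $l$. Constants $c,C>0$ depend only on $d$ and $k$, and $\tilde O$ hides logarithmic factors.

Given $N$ inputs $X$, outputs $y$ and noise variance $\lambda>0$, put
$$A=K_{XX}+\lambda I,\qquad n=1+N/\lambda .$$
The posterior mean and variance are
$$\mu(x)=K_{xX}A^{-1}y,\qquad \sigma^2(x)=1-K_{xX}A^{-1}K_{Xx}.\tag{2}$$
We write $\mu_N,\sigma_N$ when $N$ varies.

The *GP model* means that $f\sim\mathcal{GP}(0,K)$ and $y_i=f(x_i)+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\lambda)$. Each $x_i$ may depend on the earlier observations. Conditional laws given such data obey the same Gaussian formulas as for a fixed design.

### 3.2 Bayesian Optimization

The lower confidence bound (LCB) rule chooses $x_t$ to minimize $\mu_{t-1}-\beta_t^{1/2}\sigma_{t-1}$. The regret is $r_t=f(x_t)-\min f$, and $R_T=\sum_{t\le T}r_t$. With $\gamma_T$ the maximal information gain, Srinivas et al. (2012, Lemmas 5.3 and 5.4) show that
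$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le \frac{2\gamma_T}{\log(1+1/\lambda)}.\tag{3}$$

### 3.3 Mixed-Integer Quadratic Programming

A continuous function with $M$ linear pieces can be encoded using $M$ binary variables. PK-MIQP replaces $K$ in (2) by $\tilde K(x,x')=\tilde k(\|x-x'\|)$, and we denote the results by $\tilde A,\tilde\mu,\tilde\sigma$. It uses one encoding per observation, so $NM$ binary variables. For $\nu>1$, interpolation on $M$ equal pieces has error at most $CM^{-2}$.

## 4 METHODOLOGY

### 4.1 Piecewise linearization of a convolution factor

**The profile.** Let $\phi(r)=e^{-2r^2}$ and $M\ge3$. Take breakpoints $R_i=\log\frac{M}{M-i}$ for $0\le i\le M-1$. Let $\tilde\phi_M$ interpolate $\phi$ linearly at $R_0,\dots,R_{M-2}$, fall linearly to zero at $R_{M-1}$, and vanish afterwards. It has $M$ pieces.

**One scale.** Let $W$ be a centered GP on $\mathbb R^d$ with covariance $2^{d/2}e^{-\|z-z'\|^2}$, and let $G(x)=(2/\pi)^{d/2}\phi(\|x\|)$. Then $F=G*W$ has covariance $e^{-\|x-x'\|^2/2}$, and
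$$\operatorname{Cov}(W(z),F(x))=(4/3)^{d/2}e^{-2\|x-z\|^2/3}.$$
For a lengthscale $\ell$, we approximate $F(x/\ell)$ by
$$\hat F_{\ell,M}(x)=(2/\pi)^{d/2}\,b^d\sum_{z\in Z}\tilde\phi_M(\|x/\ell-z\|)\,W(z),\tag{4}$$
where $b=(\log M)^{-1/2}$ and $Z=\{z\in b\mathbb Z^d:\operatorname{dist}(z,\mathcal X/\ell)\le\sqrt{2\log M}\}$.

Fix a target accuracy $\eta\in(0,1/2]$. For the RBF kernel, set $f=F(\cdot/l)$ and $\hat f=\hat F_{l,M}$ with $M=\lceil C\eta^{-1/2}\rceil$.

**Matérn kernels.** Put $\zeta=c\eta/\sqrt{\log(e/\eta)}$, $\tau=1/\log(1/\zeta)$ and $t_j=e^{j\tau}$. For the integers $j$ with $\zeta^{2/\nu}\le t_j\le4\log(1/\zeta)$, define
$$\ell_j=l\sqrt{t_j/\nu},\qquad \pi_j=\frac{\tau\, t_j^\nu e^{-t_j}}{(1+\zeta^2)\Gamma(\nu)},\qquad M_j=\lceil3t_j^{\nu/4}\zeta^{-1/2}\rceil .$$
Appendix A.2 shows that we may write $f=\sum_j\sqrt{\pi_j}\,F^{(j)}(\cdot/\ell_j)+f_{\rm res}$ with independent summands, where the $F^{(j)}$ are copies of $F$. Set $\hat f=\sum_j\sqrt{\pi_j}\,\hat F^{(j)}_{\ell_j,M_j}$.

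In both cases $\hat f(x)=u(x)^\top V$. The vector $V\in\mathbb R^m$ is jointly Gaussian with $f$, with explicit covariances. Each feature has the form $u_i(x)=\varphi_i(\|x-z_i\|)$ with $\varphi_i$ piecewise linear. Let $P$ be the total number of pieces of $\varphi_1,\dots,\varphi_m$.

**Lemma 4.1.** *We have $\|\hat f(x)-f(x)\|_{L^2}\le\eta$ for all $x\in\mathcal X$, and*
$$P\le C\eta^{-\max\{1/2,\,d/\nu\}}\log^C(e/\eta).$$
*For the RBF kernel, $P\le C\eta^{-1/2}\log^d(e/\eta)$.*

### 4.2 Mixed-integer Optimization Formulation

We condition $V$ on the data under the exact kernel. Let $B=\operatorname{Cov}(V,f(X))$ and $Q=\operatorname{Cov}(V)-BA^{-1}B^\top\succeq0$. Define
$$\hat\mu(x)=u(x)^\top BA^{-1}y,\qquad\hat\sigma^2(x)=u(x)^\top Q\,u(x).$$
Minimizing $\hat\mu-\beta_t^{1/2}\hat\sigma$ is the MIQP
$$\begin{aligned}\min_{x\in\mathcal X,\ s\ge0,\ \rho\ge0,\ u}\quad&u^\top BA^{-1}y-\beta_t^{1/2}s\\ \text{s.t.}\quad&s^2\le u^\top Qu,\\ &\rho_i^2=\|x-z_i\|^2,\quad u_i=\varphi_i(\rho_i),\qquad1\le i\le m.\end{aligned}\tag{5}$$
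It has $P$ binary variables, and the data enter only through precomputed coefficients. The distance constraints are non-convex, as in PK-MIQP. In (5) the variance constraint is non-convex too.

### 4.3 Theoretical Analysis

Full proofs are in Appendix A. We begin with the bounds that do not depend on the sample size.

**Theorem 4.2.** *Consider formulation (5) with accuracy $\eta$.*

*(a) For all $N,\lambda,X,y$,*
$$\|\hat\sigma-\sigma\|_\infty\le\eta,\qquad\|\hat\mu-\mu\|_\infty\le\eta\sqrt{y^\top A^{-1}y}\le\eta\sqrt n\,\|y\|_\infty.$$

*(b) Under the GP model, with probability at least $1-\delta$,*
$$\sup_{N\ge0}\|\hat\mu_N-\mu_N\|_\infty\le C\eta\sqrt{\log\frac1{\eta\delta}}.$$

*Proof (Sketch).* The two standard deviations are norms of the same projection applied to $\hat f(x)$ and $f(x)$. The mean error is a conditional expectation of $\hat f-f$, so one maximal inequality covers all $N$.

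The number of pieces cannot be reduced in the following cases, which include Matérn 3/2 in every dimension.

**Proposition 4.3.** *Suppose $\nu\le2d$ or $d=1$. Fix centers and breakpoints with $P$ pieces in total. Let $\bar\mu_N$ be any sum of the corresponding radial piecewise-linear functions, with data-dependent values at the breakpoints. Under the GP model, there is a deterministic design sequence with*
$$\sup_N\sup_x\|\bar\mu_N(x)-\mu_N(x)\|_{L^2}\ge cP^{-\min\{2,\nu/d\}}.$$

We next return to unmodified PK-MIQP. The following theorem holds for any continuous covariance $K$ with unit diagonal.

**Theorem 4.4.** *Let $\tilde K$ be symmetric with $|\tilde K-K|\le\epsilon$ and $n\epsilon\le1/8$. Then $\tilde A\succ0$, and the following hold for all $x\in\mathcal X$.*

*(a) $|\tilde\sigma(x)-\sigma(x)|\le3n\epsilon\,\sigma(x)$.*

*(b) $|\tilde\mu(x)-\mu(x)|\le4n^{3/2}\epsilon\,\|y\|_\infty\,\sigma(x)$.*

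*(c) Suppose $\tilde K$ is deterministic and $\tilde K-K$ is $L$-Lipschitz in its first argument. Under the GP model, with probability at least $1-\delta$, simultaneously in $x$,*
$$|\tilde\mu(x)-\mu(x)|\le Cn\epsilon\sqrt{\log\frac{2+L/\epsilon}{\delta}}\;\sigma(x).$$
*For a fixed design, also $\|\tilde\mu(x)-\mu(x)\|_{L^2}\le8n\epsilon\,\sigma(x)$.*

*Proof (Sketch).* The variance is the minimum of a quadratic, which the kernel error perturbs multiplicatively. The mean error is controlled by kernel errors weighted by the residuals, and these weighted sums concentrate.

**Theorem 4.5.** *Let $1<\nu\le\infty$, $N\ge8$ and $n\ge C$. Let $\tilde k$ be any continuous function with at most $M$ linear pieces and $\tilde k(0)=1$. Taking suprema over test points and fixed designs of at most $N$ points,*
$$\min\Big\{\sup|\tilde\sigma-\sigma|,\ \ n^{-1/2}\sup_{0\le y_i\le1}|\tilde\mu-\mu|,\ \ \sup\|\tilde\mu-\mu\|_{L^2}\Big\}\ge c\min\{1,n/M^2\}.$$
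*The $L^2$ norm refers to the GP model, and an undefined approximation counts as an infinite error.*

*Proof (Sketch).* Repeated observations at two nearby sites measure a derivative. Two such pairs make the posterior sensitive to second differences of $\tilde k-k$, which cannot be small on a linear piece.

For $M^2\ge Cn$, Theorems 4.4 and 4.5 determine the three optimal errors up to constants. They are $n/M^2$, $n^{3/2}/M^2$ and $n/M^2$, and equally spaced interpolation attains all three.

We turn to regret. Put $n_t=1+t/\lambda$ and $\beta_t=C_0\log(2tn_t/\delta)$, with $C_0$ a sufficiently large constant.

**Theorem 4.6.** *Under the GP model, suppose each MIQP is solved globally. Each of the following holds with probability at least $1-\delta$, for all $t$.*

*(a) For $\nu>1$, PK-MIQP with $M_t=\lceil C\sqrt{n_t}\rceil$ equal pieces satisfies $r_t\le3\beta_t^{1/2}\sigma_{t-1}(x_t)$.*

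*(b) For $\nu>0$, formulation (5) with deterministic accuracies $\eta_t\in[\frac12n_t^{-1/2},\frac12]$ satisfies*
$$r_t\le2\beta_t^{1/2}\sigma_{t-1}(x_t)+6\beta_t^{1/2}\eta_t.$$
*For $\eta_t=\frac12n_t^{-1/2}$, this is at most $5\beta_t^{1/2}\sigma_{t-1}(x_t)$.*

**Corollary 4.7.** *Fix $\lambda$ and $\delta$. With probability at least $1-\delta$, $R_T=O(\sqrt{T\gamma_T\log T})$ in case (a), and in case (b) with $\eta_t=\frac12n_t^{-1/2}$. In case (b) with $\nu<\infty$ and $\eta_t=\frac12n_t^{-\nu/(2\nu+d)}$,*
$$R_T=\tilde O\big(\sqrt{T\gamma_T}+T^{\frac{\nu+d}{2\nu+d}}\big)\quad\text{using}\quad P_t=\tilde O\big(t^{\frac{\max\{\nu/2,\,d\}}{2\nu+d}}\big).$$

*Proof.* Sum the bounds of Theorem 4.6 using Cauchy–Schwarz and (3), and apply Lemma 4.1. ∎

**Remark 4.8.** Takeno and Iwazaki (2026, Lemma 3.4) consider any sequence with $r_t\le2\bar\beta_t^{1/2}\sigma_{t-1}(x_t)+t^{-2}$ for an increasing $\bar\beta_t=O(\log t)$. Under sample-path conditions that hold with any prescribed probability below one, they prove $R_T=\tilde O(\sqrt T)$ for $\nu>2$, including the RBF kernel. By Theorem 4.6, this rate transfers to case (a), and to case (b) with $\eta_t=\frac12n_t^{-1/2}$.

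## 5 RESULTS

The table collects the rates for the RBF kernel, omitting constants and logarithms. It compares proved guarantees; we report no numerical experiments.

| | Xie et al. (2025) | PK-MIQP, Theorems 4.4–4.6 | Formulation (5) |
|---|---|---|---|
| Standard deviation error | $n/M$ | $n/M^2$ (sharp) | $1/M^2$ |
| Mean error, bounded $y$ | $n^2/M^2$ | $n^{3/2}/M^2$ (sharp) | $n^{1/2}/M^2$ |
| Mean error, GP model | not treated separately | $n/M^2$ (sharp) | $1/M^2$ |
| Binary variables | $NM$ | $NM$ | $M$ |
| Binary variables for the regret bound at iteration $t$ | more than $t^3$ | $t^{3/2}$ | $t^{1/4}$ |

Xie et al. leave regret for the Matérn 3/2 kernel open. Theorem 4.6(a) covers it with $O(\sqrt t)$ pieces per observation. For that kernel, the last bound of Corollary 4.7 uses $\tilde O(t^{d/(d+3)})$ binary variables in total.

## 6 CONCLUSION

Substituting a piecewise-linear kernel into the posterior formulas forces errors that grow with the sample size, and we have found the exact rates. Linearizing a convolution factor avoids this growth and gives a smaller program.

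Our lower bounds concern posterior accuracy and do not rule out good regret with still fewer pieces. We have not shown that the exponent in Lemma 4.1 is optimal when $d\ge2$ and $\nu>2d$. The constants can be exponential in $d$, hyperparameters are fixed, and the practical solution time of (5) remains to be studied.

## A Extended Proofs

### A.1 A maximal inequality

Call $Y$ *$a$-sub-Gaussian* if $\mathbb Ee^{\theta Y}\le e^{\theta^2a^2/2}$ for all real $\theta$. By Hölder's inequality these parameters add under sums, without any independence.

**Lemma A.1.** *Let $U$ be a continuous process on $\mathcal X$ and $\kappa\in(0,1]$. Suppose each $U(x)$ is $a$-sub-Gaussian and each $U(x)-U(x')$ is $L\|x-x'\|^\kappa$-sub-Gaussian. Then, with $C=C(d,\kappa)$,*
$$\Pr\Big\{\|U\|_\infty>Ca\sqrt{\log\tfrac{2+L/a}{\delta}}\Big\}\le\delta,\qquad\mathbb E\exp\frac{\|U\|_\infty^2}{Ca^2}\le2+\frac La.$$

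*Proof.* Use the metric $\min\{2a,L\|x-x'\|^\kappa\}$. Its diameter is at most $2a$, and its covering numbers satisfy $\mathcal N(\varepsilon)\le(C(1+L/\varepsilon))^{d/\kappa}$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of $U$ by $C(\int_0^{2a}\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+av)$ with probability at least $1-2e^{-v^2}$. The integral is at most $Ca\sqrt{\log(2+L/a)}$. Adding the tail of $U$ at one point gives the first claim. Integrating that tail and enlarging $C$ gives the second. ∎

Our priors have continuous paths and satisfy, on $\mathcal X$,
$$\|f(x)-f(x')\|_{L^2}\le C\|x-x'\|^\kappa,\qquad\kappa=\tfrac12\min\{\nu,1\}.\tag{6}$$

### A.2 Proof of Lemma 4.1

**The profile.** For $r\in[R_i,R_{i+1}]$, the segment length is
$$\log\Big(1+\frac1{M-i-1}\Big)\le\min\{\log2,\ 2e^r/M\}.$$
Linear interpolation therefore has error at most
$$\tfrac18(2e^r/M)^2\max_{|t-r|\le\log2}|\phi''(t)|\le CM^{-2}e^{-r^2}.$$
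Setting the last value and the tail to zero adds an error of at most $\phi(r)$, and only for $r\ge\log(M/2)$. There $\phi(r)\le e^{1-2r}e^{-r^2}\le4eM^{-2}e^{-r^2}$. Hence
$$|\tilde\phi_M(r)-\phi(r)|\le CM^{-2}e^{-r^2}\qquad(r\ge0).\tag{7}$$

**One scale.** The spectral measure of $W$ is $2^{d/2}\mathcal N(0,2I)$. The spectral isometry sends $W(z)$ to $e^{\mathrm i\omega\cdot z}$. By Poisson summation, it sends $b^d\sum_{z\in b\mathbb Z^d}G(x-z)W(z)$ to
$$\sum_{\xi\in(2\pi/b)\mathbb Z^d}e^{-\|\omega+\xi\|^2/8}e^{\mathrm i(\omega+\xi)\cdot x}.$$
The term $\xi=0$ represents $F(x)$. The squared norm of term $\xi$ is $2^{d/2}\,\mathbb E_{\omega\sim\mathcal N(0,2I)}e^{-\|\omega+\xi\|^2/4}=e^{-\|\xi\|^2/8}$. The lattice sum thus differs from $F(x)$ in $L^2$ by at most
$$\sum_{j\in\mathbb Z^d\setminus\{0\}}M^{-\pi^2\|j\|^2/4}\le CM^{-2}.$$

Now evaluate at $x/\ell$ with $x\in\mathcal X$. A center outside $Z$ has distance $r>\sqrt{2\log M}$, so $\phi(r)\le M^{-2}e^{-r^2}$. Combine this with (7), with $\|W(z)\|_{L^2}=2^{d/4}$, and with $b^d\sum_ze^{-\|x/\ell-z\|^2}\le(b+\sqrt\pi)^d$. Counting the lattice points as well, we obtain
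$$\|\hat F_{\ell,M}(x)-F(x/\ell)\|_{L^2}\le CM^{-2},\qquad|Z|\le C(1+1/\ell)^d\log^dM,\tag{8}$$
with $C$ depending only on $d$. This proves the RBF case.

**Matérn kernels.** Let $S$ be the spectral density of $K$. It is proportional to $q^{-p}$, where $p=\nu+d/2$ and $q=1+l^2\|\omega\|^2/(2\nu)$. Let $S_t$ be the spectral density of the unit-variance RBF kernel with lengthscale $l\sqrt{t/\nu}$. Then
$$S(\omega)=\frac1{\Gamma(\nu)}\int_{\mathbb R}e^{\nu v-e^v}S_{e^v}(\omega)\,dv,$$
because both sides are probability densities proportional to $q^{-p}$.

The integrand is a constant multiple of $e^{pv-qe^v}$, whose Fourier transform at $\theta$ is $\Gamma(p-\mathrm i\theta)q^{-p+\mathrm i\theta}$. Stirling's formula gives $|\Gamma(p+\mathrm i\theta)|\le Ce^{-|\theta|}$. By Poisson summation, the trapezoidal rule with step $\tau$ has relative error at most
$$\sum_{j\ne0}\frac{|\Gamma(p+2\pi\mathrm ij/\tau)|}{\Gamma(p)}\le Ce^{-2\pi/\tau}=C\zeta^{2\pi}\le\zeta^2,$$
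uniformly in $\omega$, once the constant in $\zeta$ is small. Defining $\pi_j$ by the same formula for all $j\in\mathbb Z$, we get
$$\sum_{j\in\mathbb Z}\pi_jS_{t_j}\le S,\qquad\sum_{j\in\mathbb Z}\pi_j\ge1-2\zeta^2.$$

The indices with $t_j<\zeta^{2/\nu}$ have total weight at most $C\zeta^2$, by a geometric sum. So do those with $t_j>4\log(1/\zeta)$, since there $e^{-t_j}\le\zeta^2e^{-t_j/2}$. Subtracting the retained terms from $S$ therefore leaves a nonnegative density of mass at most $C\zeta^2$. Take $f_{\rm res}$ to be an independent GP with this density.

There are $O(\log^2(1/\zeta))$ retained scales, and each has $M_j\ge3$. Independence and (8) give
$$\|\hat f(x)-f(x)\|_{L^2}^2\le C\zeta^2+C\sum_j\pi_jM_j^{-4}\le C\zeta^2+C\sum_j\tau\zeta^2\le C\zeta^2\log(1/\zeta)\le\eta^2.$$
Up to logarithms, scale $j$ uses $(1+t_j^{-d/2})\,t_j^{\nu/4}\zeta^{-1/2}$ pieces. On the retained range this is $\tilde O(\max\{\zeta^{-1/2},\zeta^{-d/\nu}\})$. ∎

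### A.3 Proofs of Theorem 4.2 and Proposition 4.3

**Theorem 4.2(a).** Fix $X$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the complement of the span of the variables $f(x_i)+\xi_i$. Then $\sigma(x)=\|\Pi f(x)\|_{L^2}$ and $\hat\sigma(x)=\|\Pi\hat f(x)\|_{L^2}$. These differ by at most $\eta$.

For a fixed vector $y$, put $\alpha=A^{-1}y$. Then
$$|\hat\mu(x)-\mu(x)|=\Big|\operatorname{Cov}\Big(\hat f(x)-f(x),\sum_i\alpha_if(x_i)\Big)\Big|\le\eta\sqrt{\alpha^\top K_{XX}\alpha}\le\eta\sqrt{y^\top A^{-1}y}.$$
Finally, $y^\top A^{-1}y\le N\|y\|_\infty^2/\lambda$.

**Theorem 4.2(b).** The profiles $\tilde\phi_M$ have a common Lipschitz constant. The number of features and the inverse lengthscales are at most $\eta^{-C}$. With (6), Lemma A.1 applies to $\hat f-f$ with $a=\eta$ and $L=\eta^{-C}$. Hence $Y=\exp(\|\hat f-f\|_\infty^2/(C\eta^2))$ has mean at most $\eta^{-C}$.

Let $\mathcal F_N$ be generated by the first $N$ observations. We have $\hat\mu_N(x)-\mu_N(x)=\mathbb E[\hat f(x)-f(x)\mid\mathcal F_N]$. By continuity in $x$ and Jensen's inequality,
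$$\exp\big(\|\hat\mu_N-\mu_N\|_\infty^2/(C\eta^2)\big)\le\mathbb E[Y\mid\mathcal F_N].$$
The right side is a nonnegative martingale. By Doob's inequality, it stays below $\eta^{-C}/\delta$ for all $N$ with probability at least $1-\delta$. ∎

**Proposition 4.3.** Choose a sequence that visits every point of a countable dense set infinitely often. Then $\sigma_N\to0$ on that set, and uniformly on $\mathcal X$ by (6). It therefore suffices to bound $\sup_x\|g(x)-f(x)\|_{L^2}$ from below for any random $g$ in the given function space.

That space is fixed and has dimension at most $2P$. For $\nu<\infty$, the eigenvalues of the Matérn covariance operator on $\mathcal X$ satisfy $\lambda_j\asymp j^{-1-2\nu/d}$ (Widom, 1963). By Ky Fan's maximum principle,
$$\mathbb E\int_{\mathcal X}(g-f)^2\ge\sum_{j>2P}\lambda_j\ge cP^{-2\nu/d}.$$
This settles $\nu\le2d$.

If $d=1$, the functions in the space have fewer than $2P$ kinks, at fixed locations. So $g$ is affine on a fixed interval of length $2h=1/(2P)$. Its second difference with step $h$ vanishes there. That of $f$ has variance $\int16\sin^4(h\omega/2)S(\omega)\,d\omega\ge ch^4$. At one of the three points involved, the error is thus at least $cP^{-2}$. ∎

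### A.4 Proof of Theorem 4.4

Since $N\epsilon\le\lambda/8$, we have $\tilde A\succ0$. Fix $x$ and define
$$q(v)=1-2v^\top K_{Xx}+v^\top Av=\Big\|f(x)-\sum_iv_if(x_i)\Big\|_{L^2}^2+\lambda\|v\|_2^2,$$
where the norm is under the prior with $X$ fixed. Define $\tilde q$ by the first expression with $\tilde K$ in place of $K$. Then $\sigma^2(x)=\min q$ and $\tilde\sigma^2(x)=\min\tilde q$. The latter minimum is attained at $\tilde w=\tilde A^{-1}\tilde K_{Xx}$.

The triangle and Cauchy–Schwarz inequalities give
$$1\le\Big\|f(x)-\sum_iv_if(x_i)\Big\|_{L^2}+\sqrt N\|v\|_2\le\sqrt{nq(v)}.$$
Also $\|v\|_1\le\sqrt N\|v\|_2\le\sqrt{nq(v)}$. Therefore
$$\sigma^2(x)\ge1/n,\qquad1+\|v\|_1\le2\sqrt{nq(v)}.\tag{9}$$

**(a)** By (9), $|\tilde q(v)-q(v)|\le\epsilon(1+\|v\|_1)^2\le4n\epsilon\,q(v)$. Taking minima gives $|\tilde\sigma^2-\sigma^2|\le4n\epsilon\sigma^2$. Since $\tilde\sigma\ge\sigma/\sqrt2$, dividing by $\tilde\sigma+\sigma$ proves (a).

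**(b)** We also have $q(\tilde w)\le2\tilde\sigma^2(x)\le3\sigma^2(x)$. By (9), $1+\|\tilde w\|_1\le4\sqrt n\,\sigma(x)$.

Put $\alpha=A^{-1}y$ and $g(z)=\sum_i(\tilde K-K)(z,x_i)\,\alpha_i$. Then $y=\tilde A\alpha-g(X)$, so
$$\tilde\mu(x)-\mu(x)=g(x)-\tilde w^\top g(X),\qquad|\tilde\mu(x)-\mu(x)|\le4\sqrt n\,\sigma(x)\|g\|_\infty.\tag{10}$$
Now use $\|g\|_\infty\le\epsilon\|\alpha\|_1\le n\epsilon\|y\|_\infty$.

**(c)** We have $\lambda\alpha=y-\mu(X)=\xi+(f(X)-\mu(X))$. Let $v$ be a deterministic function with $|v|\le a$.

- The sum $\sum_iv(x_i)\xi_i$ is $a\sqrt{N\lambda}$-sub-Gaussian, by successive conditioning.
- Given the data, $\sum_iv(x_i)(f(x_i)-\mu(x_i))$ is centered Gaussian. Its variance is at most $a^2N\lambda$, because the posterior covariance of $f(X)$ is $\lambda K_{XX}A^{-1}\preceq\lambda I$.

Thus $\sum_iv(x_i)\alpha_i$ is $2a\sqrt n$-sub-Gaussian. It follows that $g(z)$ is $2\epsilon\sqrt n$-sub-Gaussian and $g(z)-g(z')$ is $2L\sqrt n\|z-z'\|$-sub-Gaussian. Lemma A.1 and (10) give the high-probability bound.

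For a fixed design, $\tilde w$ is deterministic. Minkowski's inequality in the identity of (10) then gives the $L^2$ bound. ∎

### A.5 Proof of Theorem 4.5

All points lie on one edge of the cube, so we work on the line. The even extension of $k$ is $C^2$, with $k''(0)<0$. On $(0,\infty)$ it is positive and analytic, with $k'<0$. Write $\psi=\tilde k-k$ and $\Delta_a\psi(r)=\psi(r+a)-\psi(r)$.

**Reduction.** Let $p=2\lfloor N/8\rfloor$ and $s^2=\lambda/p$. Then $s\asymp n^{-1/2}$, so we may assume $s$ is small. We use at most four sites, each repeated $p/j$ times with $j\in\{1,2\}$. For both kernels, this is equivalent to observing the site averages with noise variance $js^2$. Let $w,\tilde w$ be the weights of these averages in $\mu(x),\tilde\mu(x)$.

Taking outputs equal to one at a single site and zero elsewhere shows that the worst mean error is at least $\|\tilde w-w\|_\infty$. The $L^2$ mean error is at least $s\|\tilde w-w\|_\infty$, from the noise alone.

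It therefore suffices to prove the following. If $\eta$ is below a small constant and one of
$$\text{(S)}\ \ |\tilde\sigma^2-\sigma^2|\le\eta,\qquad\qquad\text{(W)}\ \ \|\tilde w-w\|_\infty\le\eta/s$$
holds for all these designs and test points, then $\eta\ge c\min\{1,(Ms)^{-2}\}$.

**Step 1: a non-degenerate design.** Let $R\in[\frac14,\frac12]$ and $a,b\in[s,2s]$. Take sites $0,R,-a,R+b$, translated into the edge, with $j=1$. Replace their averages $Y_1,\dots,Y_4$ by
$$Y_1,\quad Y_2,\quad(Y_3-Y_1)/s,\quad(Y_4-Y_2)/s.$$
Let $H$ be the covariance matrix of these variables, $g(x)$ their covariance with $f(x)$, and $\omega(x)=H^{-1}g(x)$. Then $\sigma^2=1-g^\top H^{-1}g$, $w_3=\omega_3/s$ and $w_4=\omega_4/s$.

We claim there is a constant $r_0\in(0,\frac18)$ such that, for all small $s$ and all $R,a,b$,
$$cI\preceq H\preceq CI,\qquad|\omega_3(x)\omega_4(x)|\ge c\ \text{ for some }x\in[r_0,R-r_0].\tag{11}$$

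Put $\hat a=a/s$ and $\hat b=b/s$. As $s\to0$, $H$ and $g$ converge uniformly to the quantities $H^0,g^0$ for the vector
$$\big(f(0),\ f(R),\ -\hat af'(0)+\chi_3,\ \hat bf'(R)+\chi_4\big).$$
Here derivatives are in mean square, and $\chi_3,\chi_4$ are independent $\mathcal N(0,2)$ variables. The spectral density is positive, so $f(0),f(R),f'(0),f'(R)$ are linearly independent. In particular $H^0\succ0$.

Let $\omega^0=(H^0)^{-1}g^0$, and let $e_i$ be the coordinate vectors. From $H^0e_3=-\hat a\,(g^0)'(0)+2e_3$ we get
$$-\hat a\,(\omega_3^0)'(0)=1-2\,[(H^0)^{-1}]_{33}.$$
This is positive, since $1/[(H^0)^{-1}]_{33}$ is the conditional variance of the third variable given the others, which exceeds $2$. So $\omega_3^0$ is not identically zero on $(0,R)$. By symmetry, neither is $\omega_4^0$. Both are analytic there, so their product is not identically zero.

The product vanishes at $x=0$ and $x=R$, where $\omega^0$ equals $e_1$ and $e_2$. Compactness of the range of $(R,\hat a,\hat b)$ and uniform continuity now give (11).

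**Step 2: values and first differences.** We show that for $a\in[s,2s]$,
$$\psi(a)=O(\eta s^2),\qquad\Delta_a\psi(r)=O(\eta s)\ \ (r_0\le r\le1-a),\qquad\psi(r)=O(\eta)\ \ (r_0\le r\le1).\tag{12}$$
Use the test point $0$ and the sites $r,r+a$. Put $D(r)=(k(r)-k(r+a))/s$ and $v=(1-k(a))/s^2$, and define $\tilde D,\tilde v$ likewise. Then $v\asymp1$ and $D=O(1)$, with $D(r)\asymp1$ for $r\ge r_0$. Diagonalizing the $2\times2$ system gives
$$s(w_1-w_2)=\frac D{v+j},\qquad\sigma^2=1-\frac{(k(r)+k(r+a))^2}{2(1+k(a)+js^2)}-\frac{D^2}{2(v+j)},\tag{13}$$
and the same formulas hold with tildes.

*Under (W),* we have $\tilde D/(\tilde v+j)=D/(v+j)+O(\eta)$ for $j=1,2$. At $r=r_0$, take reciprocals and subtract the two equations. This gives $\tilde D(r_0)=D(r_0)+O(\eta)$, and then $\tilde v=v+O(\eta)$. Substituting back gives $\tilde D=D+O(\eta)$ on all of $[0,1-a]$. Any $r\in[s,1]$ is a sum of $\lfloor r/s\rfloor$ equal steps with length in $[s,2s]$. Telescoping from $\psi(0)=0$ gives $\psi(r)=O(\eta)$.

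*Under (S),* a single site gives $\tilde k^2=k^2+O(\eta)$ on $[0,1]$. Since $k\ge c$, $\tilde k$ is continuous and $\tilde k(0)=1$, it follows that $\psi=O(\eta)$ on $[0,1]$. Then (13) gives $\tilde D^2/(\tilde v+j)=D^2/(v+j)+O(\eta)$. For $r\ge r_0$, the reciprocal argument yields $\tilde v=v+O(\eta)$ and $\tilde D^2=D^2+O(\eta)$.

So $\tilde D$ has constant sign on $[r_0,1-a]$. If it were negative, telescoping would give $\tilde k(r)>\tilde k(r_0)$ for some $r\in[\frac12,1]$. This contradicts $\psi=O(\eta)$ and $k(r_0)>k(\frac12)$. Hence $\tilde D=D+O(\eta)$, and (12) holds in both cases.

**Step 3: second differences.** Return to the design and test point of Step 1. By (12), $\tilde g=g+O(\eta)$, and every entry of $\tilde H-H$ is $O(\eta)$ except those in positions $(3,4)$ and $(4,3)$. Thus
$$\tilde H=H+\theta J+O(\eta),\qquad J=e_3e_4^\top+e_4e_3^\top,\qquad\theta=\Delta_a\Delta_b\psi(R)/s^2.$$
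For $|\theta|$ below a small constant, expanding the inverse gives
$$\tilde\sigma^2-\sigma^2=2\theta\omega_3\omega_4+O(\eta+\theta^2),\qquad\tilde\omega-\omega=-\theta H^{-1}J\omega+O(\eta+\theta^2).$$
The vector $J\omega=(0,0,\omega_4,\omega_3)^\top$ has norm at least $c$, and $(J\omega)^\top H^{-1}J\omega\ge c\|J\omega\|^2$. So the last two coordinates of $H^{-1}J\omega$ have norm at least $c$.

Either (S) or (W) now gives $c|\theta|\le C(\eta+\theta^2)$. Hence there is a constant $\theta_0>0$ such that
$$|\theta|\le\theta_0\implies|\theta|\le C\eta.\tag{14}$$

For fixed $a,b$, the quantity $\theta$ is continuous in $R$, and by (12),
$$\int_{1/4}^{1/2}\theta\,dR=s^{-2}\Big(\int_{1/2}^{1/2+a}-\int_{1/4}^{1/4+a}\Big)\Delta_b\psi(r)\,dr=O(\eta).$$
So $\theta=O(\eta)$ for some $R$. For small $\eta$, (14) excludes the value $|\theta|=\theta_0$. By continuity,
$$|\Delta_a\Delta_b\psi(R)|\le C\eta s^2\qquad\text{for all }R\in[\tfrac14,\tfrac12],\ a,b\in[s,2s].\tag{15}$$

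**Step 4: a linear piece.** Fix an interval $I\subset[\frac14,\frac12]$ on which $|k''|\ge c$. The function $\tilde k$ is affine on a subinterval of $I$ of length $|I|/M$. Let $R$ be its left endpoint and $h=\min\{s,|I|/(2M)\}$. Then $|\Delta_h^2\psi(R)|=|\Delta_h^2k(R)|\ge ch^2$.

On the other hand,
$$\Delta_h^2\psi(R)=\Delta_{s+h}^2\psi(R)-2\Delta_s\Delta_{s+h}\psi(R+h)+\Delta_s^2\psi(R+2h),$$
which is $O(\eta s^2)$ by (15). Therefore $\eta\ge ch^2/s^2\ge c\min\{1,(Ms)^{-2}\}$. ∎

### A.6 Proof of Theorem 4.6

Put $\Lambda_t=\log(2tn_t/\delta)$ and omit the subscript $t-1$. By (9), $\sigma\ge n_t^{-1/2}$.

Given the data, $(f-\mu)/\sigma$ is a centered GP with unit variance. Conditioning reduces variances, and $\big\|U/\|U\|-U'/\|U'\|\big\|\le2\|U-U'\|/\|U\|$ in any normed space. So by (6), its increments have standard deviation at most $C\sqrt{n_t}\|x-x'\|^\kappa$. Apply Lemma A.1 with failure probability $\delta/(4t^2)$. With probability at least $1-\delta/2$,
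$$|f(x)-\mu(x)|\le C\Lambda_t^{1/2}\sigma(x)\qquad\text{for all }x,t.\tag{16}$$

**(a)** The choice of $M_t$ makes the kernel error at most $\epsilon=1/(8n_t)$, and $L\le2\|k'\|_\infty$. Theorem 4.4(a) gives $\sigma/2\le\tilde\sigma\le3\sigma/2$. Theorem 4.4(c), with failure probability $\delta/(4t^2)$, gives $|\tilde\mu-\mu|\le C\Lambda_t^{1/2}\sigma$. With (16) and $C_0$ large, $|f-\tilde\mu|\le\beta_t^{1/2}\tilde\sigma$ everywhere.

Since $x_t$ minimizes the approximate LCB, $\min f\ge\tilde\mu(x_t)-\beta_t^{1/2}\tilde\sigma(x_t)$. Hence
$$r_t\le2\beta_t^{1/2}\tilde\sigma(x_t)\le3\beta_t^{1/2}\sigma(x_t).$$

**(b)** Theorem 4.2, with failure probability $\delta/(4t^2)$, gives $|\hat\mu-\mu|\le C\Lambda_t^{1/2}\eta_t$ and $|\hat\sigma-\sigma|\le\eta_t$. With (16), $|f-\hat\mu|\le\beta_t^{1/2}(\hat\sigma+2\eta_t)$ everywhere. The same comparison yields
$$r_t\le2\beta_t^{1/2}\hat\sigma(x_t)+4\beta_t^{1/2}\eta_t\le2\beta_t^{1/2}\sigma(x_t)+6\beta_t^{1/2}\eta_t.$$
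If $\eta_t=\frac12n_t^{-1/2}$, then $\eta_t\le\sigma(x_t)/2$, which gives the last claim. ∎
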